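\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbf{S}^n}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{A short convergence proof of model-free policy iteration for exactly detectable linear quadratic stochastic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
H.~Zhang proved that a model-free policy iteration algorithm converges to the solution of an infinite-horizon linear quadratic problem with state- and control-dependent noise. The hypotheses are weights $Q\ge0$ and $R>0$, exact detectability, an initial stabilizer, and a rank condition on exactly known expectations. We give a short, self-contained proof under the same hypotheses. One contraction estimate shows that every feedback with finite cost is stabilizing, and it applies to the iterates and to their limit alike. No stochastic Lyapunov theorem, spectral criterion, solvability theorem for the Riccati equation or model-based convergence theorem is used.
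\end{abstract}

\noindent{\bf Key Words:} Linear quadratic stochastic optimal control, Policy iteration, Exact detectability

\section{INTRODUCTION}

Since Wonham \cite{Wonham}, the infinite-horizon linear quadratic stochastic (LQS) problem has been studied through a stochastic algebraic Riccati equation (SARE). Kleinman \cite{Kleinman} solved the deterministic equation by policy iteration (PI). Damm and Hinrichsen \cite{DH} treated the stochastic case by means of resolvent positive operators; see also Ni and Fang \cite{NF}. These iterations use the system matrices.

Adaptive dynamic programming replaces the matrices by trajectory data. Jiang and Jiang \cite{JJ} did so for deterministic systems under a rank condition, and stochastic schemes were given by Pang and Jiang \cite{PJ} and by Zhang and Li \cite{ZL}. Our subject is the algorithm of Zhang \cite{Zhang}, in which all four system matrices are unknown. Its convergence theorem \cite[Theorem~1]{Zhang} is proved there by a rank lemma and a reduction to the model-based iteration. The stability of the iterates, their convergence and the optimality of the limit are then quoted from \cite{NF}.

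The delicate point in the quoted part is stability. With positive definite weights it follows from a strict Lyapunov inequality, as in Zhang et al.\ \cite{ZLLX}. However, \cite{Zhang} assumes only $Q\ge0$ and exact detectability, so the inequality need not be strict. The usual remedy is a Perron--Frobenius theorem, which gives an unstable Lyapunov operator a positive semidefinite eigenmatrix; see \cite{DH} and, recently, Cao et al.\ \cite[Lemma~4]{CWC}. For a related Newton iteration, Ackermann and Reis \cite[Lemma~4.3]{AR} instead pass stability from one iterate to the next by the stochastic Lyapunov theorem and a compactness argument. At the limit this places the spectrum only in the closed left half-plane. Stability of the limit calls for a further result, the Lyapunov theorem under exact detectability, for which see Damm \cite{Damm}, Zhang et al.\ \cite{ZZC} and Li et al.\ \cite{LWZD}.

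This paper proves the whole of Zhang's theorem, including the quoted part, from It\^o's formula, the Markov property and elementary linear algebra. There are two simplifications. First, under a feedback with finite cost there are constants $\tau,c>0$ such that
\[
\E|x(t+\tau)|^2\le\tfrac12\,\E|x(t)|^2+c\cdot(\text{cost remaining after time }t).
\]
This follows directly from the definition of exact detectability and replaces all the stability theory above. The cost bound that makes the iteration monotone then also makes it stabilizing. Second, we read the regression as an identity between quadratic forms. This identifies its solution and proves full column rank in one step.

The monotone scheme is Kleinman's, and the use of a rank condition follows \cite{JJ,Zhang}. The statement that finite cost implies stability is also known: see \cite{Damm,ZZC,LWZD} and, for jump systems, Costa et al.\ \cite{CVF}. Our estimate is in the spirit of Anderson and Moore \cite{AM}, who define detectability by requiring states with small output to contract. The contribution here is the short proof.

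Section 2 states the problem and proves the stability lemma. Section 3 recalls the algorithm and proves its convergence. Section 4 works out an example with singular $Q$, and Section 5 concludes.

\head{Notation.} $\Sn$ is the space of real symmetric $n\times n$ matrices with the semidefinite order, and $|\cdot|$ is the Euclidean (Frobenius) norm. The Kronecker product is $\otimes$, and $vec$ stacks columns. As in \cite{Zhang}, $\overline\xi$ lists the products $\xi_j\xi_k$ with $j\le k$, and $vech(P)$ lists the corresponding entries of a symmetric matrix $P$, with the off-diagonal ones doubled. Thus
\begin{equation}\label{vec}
\overline\xi^{\,T}vech(P)=\xi^TP\xi,\qquad (\xi\otimes v)^Tvec(M)=v^TM\xi .
\end{equation}

\section{PROBLEM FORMULATION}

Let $w(\cdot)$ be a scalar Brownian motion on a filtered probability space satisfying the usual conditions. The state $x(s)\in\R^n$ and the control $u(s)\in\R^m$ obey
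\begin{equation}\label{sys}
dx(s)=[Ax(s)+Bu(s)]\,ds+[Cx(s)+Du(s)]\,dw(s),\qquad x(0)=x_0\in\R^n .
\end{equation}
Controls are progressively measurable, with $\E\int_0^t|u|^2ds<\infty$ for every $t$. Given $Q\ge0$ and $R>0$, the cost is
\[
J(x_0;u)=\E\int_0^\infty \ell(x(s),u(s))\,ds,\qquad \ell(\xi,v)=\xi^TQ\xi+v^TRv .
\]
We write $J_K(x_0)$ for the cost of the feedback $u=Kx$.

\head{Definition 1.} A matrix $K\in\R^{m\times n}$ is a \emph{stabilizer} if $u=Kx$ gives $\E|x(t)|^2\to0$ as $t\to\infty$ for every $x_0$.

\head{Definition 2} (see \cite{Damm,ZZC}){\bf.} $[A,C|Q]$ is \emph{exactly detectable} if $\E|x(t)|^2\to0$ for every solution of \eqref{sys} with $u=0$ such that $Qx(t)=0$ a.s.\ for all $t\ge0$.

\head{Assumption 1.} A stabilizer exists, and $[A,C|Q]$ is exactly detectable.
\medskip

Call a control \emph{admissible} for $x_0$ if $\E\int_0^\infty|u|^2ds<\infty$ and $\E|x(t)|^2\to0$. It need not be a feedback.

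\head{Problem (LQS).} Given $x_0$, minimize $J(x_0;u)$ over the admissible controls.
\medskip

For $P\in\Sn$, the Hamiltonian is the quadratic form
\[
h_P(\xi,v)=2\xi^TP(A\xi+Bv)+(C\xi+Dv)^TP(C\xi+Dv)+\ell(\xi,v).
\]
For every control and $0\le a\le b<\infty$, It\^o's formula gives
\begin{equation}\label{ito}
\E\int_a^b h_P(x,u)\,ds=\E\big[x(b)^TPx(b)-x(a)^TPx(a)\big]+\E\int_a^b\ell(x,u)\,ds .
\end{equation}
The stochastic integral has mean zero because $\E\sup_{s\le b}|x(s)|^2$ and $\E\int_0^b|u|^2ds$ are finite. If $R+D^TPD>0$, completing the square gives
\begin{equation}\label{square}
h_P(\xi,v)=\xi^T\mathcal R(P)\xi+(v-\mathcal K(P)\xi)^T(R+D^TPD)(v-\mathcal K(P)\xi),
\end{equation}
where
\begin{align*}
\mathcal K(P)&=-(R+D^TPD)^{-1}(B^TP+D^TPC),\\
\mathcal R(P)&=A^TP+PA+C^TPC+Q+(PB+C^TPD)\mathcal K(P).
\end{align*}
The SARE is the equation $\mathcal R(P)=0$.

The next lemma is the only place where detectability enters.

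\head{Lemma 1.} Let $[A,C|Q]$ be exactly detectable. Suppose that $P\ge0$ and $K$ satisfy $h_P(\xi,K\xi)\le0$ for all $\xi$. Then $J_K(\xi)\le\xi^TP\xi$ for all $\xi$, and $K$ is a stabilizer.

\head{Proof.} Write the trajectory under $u=Kx$ from $\xi$ as $x(t)=\Phi(t)\xi$, where $\Phi$ is the fundamental matrix. By \eqref{ito}, the cost on any interval $[0,t]$ is at most $\xi^TP\xi$. Hence $J_K(\xi)\le\xi^TP\xi$. As a finite limit of nonnegative quadratic forms, $J_K(\xi)$ equals $\xi^TW\xi$ for some $W\ge0$.

Let $\Pi$ be the orthogonal projection onto $\ker W$. A trajectory starting in $\ker W$ has zero cost, so $Qx\equiv0$ and $Kx\equiv0$ a.s., by path continuity and $R>0$. It therefore solves \eqref{sys} with $u=0$, and it decays by Definition 2. Applying this to the columns of $\Pi$, we can fix $\tau>0$ with $\E|\Phi(\tau)\Pi|^2\le\frac14$. Since $W$ is positive definite on $(\ker W)^\perp$, there is $c>0$ such that, for all $\xi$,
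\[
\E|\Phi(\tau)\xi|^2\le2\,\E|\Phi(\tau)\Pi\xi|^2+2\,\E|\Phi(\tau)(\xi-\Pi\xi)|^2\le\tfrac12|\xi|^2+cJ_K(\xi).
\]
Apply this bound at the state $x(t)$. By the Markov property, $f(t)=\E|x(t)|^2$ satisfies
\begin{equation}\label{contract}
f(t+\tau)\le\tfrac12f(t)+c\,\E\int_t^\infty\ell(x,Kx)\,ds .
\end{equation}
The last term is at most $cJ_K(\xi)$, so $f$ is bounded by $\max\{\sup_{[0,\tau]}f,\,2cJ_K(\xi)\}$. That term also tends to zero, so $\limsup f\le\frac12\limsup f$. Hence $f(t)\to0$. \done

\section{MODEL-FREE PI ALGORITHM}

We first recall the regression of \cite{Zhang}. Fix a control $u(\cdot)$, its state $x(\cdot)$, and times $0\le t_0<\dots<t_q$. Let $\eta_{\overline x}$ be the matrix whose $j$th row is $\E[\overline{x(t_j)}-\overline{x(t_{j-1})}]^T$, $j=1,\dots,q$. Let $\eta_{xx}$, $\eta_{xu}$, $\eta_{\overline u}$ and $\eta_{\overline{Kx}}$ have $j$th rows
\[
\E\int_{t_{j-1}}^{t_j}z(s)^Tds\qquad\text{with } z=x\otimes x,\quad x\otimes u,\quad \overline u,\quad \overline{Kx},
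\]
respectively. As in \cite{Zhang}, these expectations are taken to be known exactly. Given a gain $K_i$, set
\begin{align*}
\Psi_i&=\big[\eta_{\overline x},\ \ 2\eta_{xx}(I_n\otimes K_i^T)-2\eta_{xu},\ \ \eta_{\overline{K_ix}}-\eta_{\overline u}\big],\\
\Theta_i&=-\eta_{xx}\,vec(Q+K_i^TRK_i).
\end{align*}
The regression, with unknowns $P\in\Sn$, $M\in\R^{m\times n}$ and $H\in\mathbf S^m$, is
\begin{equation}\label{reg}
\Psi_iV=\Theta_i,\qquad V=\big[vech(P)^T,\ vec(M)^T,\ vech(H)^T\big]^T .
\end{equation}
The rank condition, needed only for the chosen $q$, is
\begin{equation}\label{rank}
\operatorname{rank}[\eta_{xx},\ \eta_{xu},\ \eta_{\overline u}]=\frac{n(n+1)}2+mn+\frac{m(m+1)}2 .
\end{equation}

To interpret it, map each quadratic form $g$ on $\R^{n+m}$ to the vector $\mathcal D(g)\in\R^q$ with entries $\E\int_{t_{j-1}}^{t_j}g(x,u)\,ds$. The columns in \eqref{rank} are the images of the monomials, and the right side of \eqref{rank} is the dimension of the space of quadratic forms. So \eqref{rank} says exactly that the linear map $\mathcal D$ is injective.

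\head{Lemma 2.} Let \eqref{rank} hold and let $K_i$ be a stabilizer. Then \eqref{reg} has exactly one solution $(P_i,M_i,H_i)$. It satisfies $M_i=B^TP_i+D^TP_iC$, $H_i=D^TP_iD$ and
\begin{equation}\label{eval}
h_{P_i}(\xi,K_i\xi)=0,\qquad \xi^TP_i\xi=J_{K_i}(\xi)\qquad\text{for all }\xi .
\end{equation}

\head{Proof.} Put $\varphi(\xi,v)=v^T(R+H)v+2v^TM\xi$. By \eqref{vec}, the $j$th entry of $\Psi_iV-\Theta_i$ is
\[
\E\big[x^TPx\big]_{t_{j-1}}^{t_j}+\E\int_{t_{j-1}}^{t_j}\big[\ell(x,u)-\varphi(x,u)+\varphi(x,K_ix)\big]ds .
\]
By \eqref{ito} and the injectivity of $\mathcal D$, equation \eqref{reg} is therefore equivalent to
\[
h_P(\xi,v)=\varphi(\xi,v)-\varphi(\xi,K_i\xi)\qquad\text{for all }\xi,v .
\]
The terms containing $v$ agree exactly when $M=B^TP+D^TPC$ and $H=D^TPD$. In that case it suffices to compare the two sides at $v=K_i\xi$, which leaves $h_P(\xi,K_i\xi)\equiv0$.

This is a square linear system for $P\in\Sn$. If $N$ solves its homogeneous version $h_N(\xi,K_i\xi)\equiv\ell(\xi,K_i\xi)$, then \eqref{ito} along $u=K_ix$ from $\xi$ gives $\xi^TN\xi=\E[x(t)^TNx(t)]\to0$. So $N=0$, and the system has exactly one solution $P_i$. Applying \eqref{ito} to $P_i$ along the same trajectory gives $\xi^TP_i\xi=J_{K_i}(\xi)$. \done

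Uniqueness means that $\Psi_i$ has full column rank, so the solution is $V=(\Psi_i^T\Psi_i)^{-1}\Psi_i^T\Theta_i$. This is the formula used in Algorithm 1.

\begin{algorithm}[h]
\caption{(Zhang \cite{Zhang})}
\begin{algorithmic}[1]
\State Choose a stabilizer $K_0$ and an exploration signal $e(\cdot)$. Record the data on $[t_0,t_q]$ under $u=K_0x+e$.
\For{$i=0,1,2,\dots$}
\State Read $(P_i,M_i,H_i)$ from $V=(\Psi_i^T\Psi_i)^{-1}\Psi_i^T\Theta_i$.
\State Set $K_{i+1}=-(R+H_i)^{-1}M_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

In practice the loop stops once $|P_{i+1}-P_i|$ is below a tolerance. The following theorem concerns the full sequences. It contains \cite[Theorem~1]{Zhang} together with the properties of the iterates and the limit that are quoted in \cite[Lemma~1]{Zhang}.

\head{Theorem 1.} Let $Q\ge0$ and $R>0$, let Assumption 1 and \eqref{rank} hold, and let $K_0$ be a stabilizer. Then:
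\begin{itemize}
\item[(i)] Every step of Algorithm 1 is well defined, every $K_i$ is a stabilizer, and $P_i\ge P_{i+1}\ge0$.
\item[(ii)] $P_i\to P^*$ and $K_i\to K^*=\mathcal K(P^*)$, where $P^*\ge0$ solves the SARE.
\item[(iii)] $K^*$ is a stabilizer, and $u^*=K^*x$ solves Problem (LQS) with cost $x_0^TP^*x_0$ for every $x_0$. Moreover, $P^*$ is the only positive semidefinite solution of the SARE, and it is the largest among the solutions with $R+D^TPD>0$.
\end{itemize}

\noindent{\bf Proof.} (i) Suppose that $K_i$ is a stabilizer. By Lemma 2, step $i$ is well defined, $P_i\ge0$ and $K_{i+1}=\mathcal K(P_i)$. By \eqref{square}, $v=K_{i+1}\xi$ minimizes $h_{P_i}(\xi,v)$, so
\[
h_{P_i}(\xi,K_{i+1}\xi)\le h_{P_i}(\xi,K_i\xi)=0 .
\]
Lemma 1 shows that $K_{i+1}$ is a stabilizer with $J_{K_{i+1}}(\xi)\le\xi^TP_i\xi$. By \eqref{eval}, this inequality reads $P_{i+1}\le P_i$. Induction gives (i).

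(ii) The decreasing sequence $P_i$ has a limit $P^*\ge0$. Since $R>0$, the map $\mathcal K$ is continuous on $\{P\ge0\}$, so $K_i\to K^*=\mathcal K(P^*)$. Passing to the limit in \eqref{eval} gives $h_{P^*}(\xi,K^*\xi)\equiv0$. By \eqref{square}, this is $\mathcal R(P^*)=0$.

(iii) Let $P$ be any solution of the SARE with $R+D^TPD>0$. Then $h_P\ge0$ by \eqref{square}. Taking $a=0$ and $b\to\infty$ in \eqref{ito} yields
\begin{equation}\label{lower}
x_0^TPx_0\le J(x_0;u)\qquad\text{for every admissible }u .
\end{equation}
If moreover $P\ge0$, then Lemma 1 applies, because $h_P(\xi,\mathcal K(P)\xi)\equiv0$. Thus $\mathcal K(P)$ is a stabilizer with cost at most $x_0^TPx_0$. Its control is square integrable, as the cost is finite and $R>0$, so it is admissible. By \eqref{lower} it is optimal, and $x_0^TPx_0$ is the optimal cost. This holds for $P^*$ and for every other solution $P\ge0$, so they all coincide. Finally, \eqref{lower} with $u=u^*$ gives $P\le P^*$ for every solution with $R+D^TPD>0$. \done

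\section{NUMERICAL EXAMPLE}

The following example can be computed by hand. Both $Q$ and $P^*$ are singular, so the kernel in the proof of Lemma 1 is nontrivial. Take $R=1$ and
\[
A=\begin{bmatrix}0&0\\1&-1\end{bmatrix},\qquad B=D=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=I_2,\qquad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix}.
\]
If $u=0$ and $x_1\equiv0$, then $\E x_2(t)^2=e^{-t}x_2(0)^2$. Hence $[A,C|Q]$ is exactly detectable. For $P=\operatorname{diag}(p,0)$ we have
\[
h_P(\xi,v)=(1+p)(\xi_1^2+v^2)+4p\,\xi_1v ,
\]
and Lemma 1 with $p=5/3$ shows that $K_0=[-2,\ 0]$ is a stabilizer.

Collect data from $x_0=0$ with $e\equiv1$, so that $u=1-2x_1$. The moment equations give
\begin{gather*}
\E x_1=\tfrac12(1-e^{-2t}),\qquad \E x_2=\tfrac12(1-e^{-t})^2,\qquad \E x_1^2=\tfrac13(1-e^{-3t}),\\
\E x_1x_2=\tfrac13-\tfrac23e^{-t}+\tfrac12e^{-2t}-\tfrac13e^{-3t}+\tfrac16e^{-4t},
\end{gather*}
and $\E x_2^2$ is $-\frac43te^{-t}$ plus a combination of $1,e^{-t},\dots,e^{-4t}$. The expectations of the six quadratic monomials in $(x,u)$ therefore form a basis of the span of $1,e^{-t},te^{-t},e^{-2t},e^{-3t},e^{-4t}$. By Rolle's theorem, a nonzero function in this span has at most five real zeros, so it cannot have zero integral on each of six consecutive intervals. Thus \eqref{rank} holds on any grid with $q\ge6$.

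By Lemma 2, the algorithm returns $K_i=[k_i,\ 0]$ and $P_i=\operatorname{diag}(p_i,0)$, where
\[
p_i=-\frac{1+k_i^2}{1+4k_i+k_i^2},\qquad k_{i+1}=-\frac{2p_i}{1+p_i}=\frac12\Big(k_i+\frac1{k_i}\Big).
\]
The first three pairs $(k_i,p_i)$ are $(-2,\frac53)$, $(-\frac54,\frac{41}{39})$ and $(-\frac{41}{40},\frac{3281}{3279})$. The limits are $K^*=[-1,\ 0]$ and $P^*=\operatorname{diag}(1,0)$, for which $h_{P^*}(\xi,v)=2(\xi_1+v)^2$.

\section{CONCLUSION}

We have reproved the convergence theorem of \cite{Zhang} under its original hypotheses, together with the model-based results on which it relied. The rank condition turns the regression into an identity for the Hamiltonian, and minimizing the Hamiltonian does not increase the cost. Under exact detectability, estimate \eqref{contract} converts finite cost into stability, both at each step and in the limit.

\end{document}
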